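\documentclass[conference,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hg}{\mathsf{h}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\SNR}{\mathrm{SNR}}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Lattice Coding Is Optimal Above a Fixed SNR for the Difference of Gaussian Sources Over a MAC in the Limit of Strong Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two transmitters observe Gaussian sources of variance $\sigma^2$ and correlation $\rho$. They share a Gaussian multiple access channel (MAC), with equal power constraints and one channel use per source sample, and the receiver estimates the difference of the sources in mean square. Soundararajan and Vishwanath gave a lattice scheme with distortion $D_{lattice}=2\sigma^2(1-\rho)/(\SNR+1/2)$ and a lower bound of half that value. They proposed to do better by correlating the channel inputs through a common dither. We ask whether any code can profit from such correlation. We show that there is an absolute constant $P_0$, which we do not evaluate, such that for $\SNR\ge P_0$ and $1/2\le\rho<1$ every code has distortion at least $\frac{1+\rho}{2}D_{lattice}$. At each such SNR the lattice scheme is therefore optimal in the limit $\rho\to1$, including the term $1/2$. At the same SNRs and for every $0<\rho<1$, no common dither lattice scheme whose receiver does not use the dither improves on $D_{lattice}$.
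\end{abstract}

\section{Introduction}
We study the joint source channel coding problem in which two positively correlated Gaussian sources are encoded separately and sent over a Gaussian MAC to a receiver that wants only their difference. When the correlation $\rho$ is close to one, uncoded transmission spends almost all its power on a component that cancels in the channel. A modulo-lattice operation removes this component, at the price of some self noise. We ask whether that price can be lowered by making the two channel inputs dependent.

The problem was posed in \cite{SV2008} and extended to other linear functions in \cite{SV2012}. Building on \cite{Nazer2008,Kochman2009}, the authors of \cite{SV2008} use independent dithers to achieve
\begin{equation}\label{eq:lat}
D_{lattice}=\frac{2\sigma^2(1-\rho)}{\SNR+1/2},\qquad \SNR>1/2,
\end{equation}
and prove the lower bound $D_{lattice}/2$. They then suggest a common dither, which gives the inputs a correlation coefficient $\rho'$ that they leave undetermined. When their decoding condition holds with equality, their distortion formula replaces the $1/2$ in (\ref{eq:lat}) by $1/(2+2\rho')$. Thus any negative $\rho'$ appears to be a gain. Other schemes for this problem are compared in \cite{Rajesh2009}, hybrid coding for general MACs is developed in \cite{Minero2015}, and recovery of both sources is treated in \cite{Lapidoth2010}. The best lower bounds known to us are the one in \cite{SV2008} and the cut-set bound $\sigma^2(1-\rho^2)/(\SNR+1)$. As $\rho\to1$, they leave the denominator of the least distortion anywhere between $\SNR+1/2$ and $\SNR+1$.

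The source coding version of the problem is studied in \cite{Krithivasan2009,Wagner2011}. The expression $\SNR+1/2$ also occurs in lattice schemes for two-way relaying \cite{Wilson2010} and the dirty MAC \cite{Philosof2011}, where it is compared with converse bounds containing $\SNR+1$. The inputs in those problems are independent. Here the encoders see nearly the same vector, and their outputs need not be independent or even uncorrelated.

Our results hold for $\SNR\ge P_0$, where $P_0$ is an absolute constant. They are the following.
\begin{enumerate}
\item For $1/2\le\rho<1$, every code has distortion at least $\sigma^2(1-\rho^2)/(\SNR+1/2)$. This is larger than both bounds above, and it is within a factor $2/(1+\rho)$ of $D_{lattice}$.
\item Consequently, at each fixed $\SNR\ge P_0$, the ratio of the least distortion to $D_{lattice}$ tends to one as $\rho\to1$.
\item For every $0<\rho<1$, $D_{lattice}$ is exactly the least distortion among codes that are insensitive to the common component of the sources. This class contains the common dither scheme of \cite{SV2008} for every lattice, so that scheme gives no improvement.
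\end{enumerate}

The proof has two parts. The first couples the channel noise to the difference of the inputs without changing what the receiver sees. The freedom to choose such a joint law is the idea behind Sato's bound \cite{Sato1978}, and transport inequalities were used in a related way for the relay channel in \cite{Bai2020}. This part leaves an error of first order in $\rho'$. The second part removes that error. It shows that a better code would have a locally linear receiver, and that for such a receiver input correlation costs more than it gains. It uses the parallel channels of \cite{SV2008} and a projection argument of the kind found in \cite{Johnson2004}.

Section \ref{sec:model} fixes the model and notation, and Section \ref{sec:bound} states the lower bound. Sections \ref{sec:couple} to \ref{sec:cost} prove it. Section \ref{sec:lattice} applies it to the two lattice schemes, and Section \ref{sec:conc} concludes.

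\section{System Model and Notation}\label{sec:model}
Random vectors have length $n$, and matrices are in boldface. We write $\ip{A}{B}=\frac1n\E[\tr(A^TB)]$ and $\|A\|^2=\ip AA$ for both. Logarithms are natural, and all entropies, informations and divergences are divided by $n$. The law $\N(v)$ is Gaussian with mean zero and covariance $v\bI$, and $\hg(v)=\frac12\log2\pi ev$. The average divergence from $\N(v)$ of the conditional law of $A$ given $M$ is
\begin{equation*}
\Delta_v(A|M)=\hg(v)-h(A|M)+\frac{\|A\|^2-v}{2v}.
\end{equation*}
Thus $\Delta_v(A|M,M')=\Delta_v(A|M)+I(A;M'|M)$. Constants implied by $O(\cdot)$ and $\asymp$ are absolute. In particular they do not depend on $n$, $P$, $\rho$ or the code.

The pairs $(S_1(i),S_2(i))$, $i=1,\dots,n$, are i.i.d.\ zero mean Gaussian with variances $\sigma^2$ and correlation $0<\rho<1$. Transmitter $k$ maps $S_k$ to $X_k$ with $\|X_k\|^2\le P$. The receiver observes $Y=X_1+X_2+Z$, where $Z\sim\N(N)$ is independent noise, and $\SNR=P/N$. Its estimate $\hat S_3$ has distortion $D=\|S_1-S_2-\hat S_3\|^2$. The terminals may share randomness that is independent of the sources and the noise. Let $D^*$ be the infimum of $D$ over all $n$ and all codes.

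We use four standard facts.

(F1) By Talagrand's inequality \cite{Talagrand1996}, one can generate from $(A,M)$ a vector $A'\sim\N(v)$, independent of $M$, with $\|A-A'\|^2\le2v\Delta_v(A|M)$. Hence $\|\E[A|M]\|^2\le2v\Delta_v(A|M)$. If the conditional density $p$ is smooth, the logarithmic Sobolev inequality \cite{Gross1975} gives $2\Delta_v(A|M)\le v\|\nabla\log p(A|M)+A/v\|^2$.

(F2) If $G\sim\N(g)$ is independent of $(A,A',M)$, then
\begin{equation*}
\Delta_{v+g}(A+G|M)\le\Delta_v(A'|M)+\|A-A'\|^2/(2g).
\end{equation*}
This follows from the chain rule for the pair $(A',A+G)$ and convexity of divergence.

(F3) For independent $G\sim\N(1)$, the derivative in $t$ of $I(A;\sqrt tA+G|M)$ is half the minimum mean squared error of $A$ given $(M,\sqrt tA+G)$ \cite{Guo2005}.

(F4) A square integrable function of a vector with law $\N(v)$ splits into orthogonal Hermite components of degrees $j\ge0$. Condition on a second vector that is jointly Gaussian with the first, coordinate by coordinate, with squared correlation $x$. This preserves degrees and multiplies the squared norm of the component of degree $j$ by $x^j$ \cite{Janson1997}.

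\section{Lower Bound on Distortion for Arbitrarily Correlated Inputs}\label{sec:bound}
\begin{theorem}\label{thm:main}
There is an absolute constant $P_0$ such that, for $\SNR\ge P_0$ and $1/2\le\rho<1$,
\begin{equation*}
D^*\ge\frac{\sigma^2(1-\rho^2)}{\SNR+1/2}=\frac{1+\rho}{2}\,D_{lattice}.
\end{equation*}
\end{theorem}

We begin with some normalizations. Take $N=1$ and $2\sigma^2(1-\rho)=1$, and change the sign of $S_2$. The target is then $W=S_1+S_2\sim\N(1)$, and $S_k\sim\N(1/\varepsilon)$ with $\varepsilon=2(1-\rho)$. Also $I(W;S_1)=\frac12\log\frac{2}{1+\rho}$. Throughout, $P$ exceeds a sufficiently large absolute constant.

The powers and distortion of a randomized code can be approached by concatenating deterministic codes, and the bound is continuous in $P$. So we may take the code to be deterministic. We next concatenate it with a copy in which the two encoders are exchanged. Exchanging the users now has the same effect as exchanging the two halves of the block, and we refer to this property as \emph{symmetry}. Finally, we add a constant vector $(c,-c)$ to $X_1$ and subtract it from $X_2$. This preserves both symmetry and $Y$, and a suitable $c$ gives $\|X_1\|^2=\|X_2\|^2=P$. Define
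\begin{equation*}
V=X_1+X_2,\quad U=X_1-X_2,\quad \rho'=\ip{X_1}{X_2}/P,\quad \gamma=|\rho'|/P\le1/P.
\end{equation*}

Let $\phi(Y)=\E[W|Y]$ and $d=\|W-\phi(Y)\|^2$. In Sections \ref{sec:couple} to \ref{sec:cost} we suppose, for a contradiction, that $d<(1+\rho)/(2P+1)$. Since $I(W;Y)\ge\frac12\log(1/d)$, this gives
\begin{equation}\label{eq:hyp}
I(W;Y)>I(W;S_1)+\tfrac12\log(P+\tfrac12).
\end{equation}
The cut-set bound $I(W;Y)\le I(W;S_1)+\frac12\log(P+1)$ shows that $d\asymp1/P$. We will prove first that $\varepsilon=O(\gamma)$ and then that $\gamma=0$.

\section{Coupling the Noise to the Channel Inputs}\label{sec:couple}
If $U$ were Gaussian and independent of $(W,V)$, we could replace part of the noise by a multiple of $U$ without affecting the receiver. The first lemma makes this replacement exactly and bounds the correction that it needs. Put $m=\|V-\E[V|W,Y]\|^2$.

\begin{lemma}\label{lem:couple}
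Let $s\in\{1,2\}$, $s/4\le a\le s/2$, $\theta=s/(2P)$ and $s'=s-a-s\theta$. Let $\cS$ be a collection of random vectors that determines the sources, and let $H$ be a function of $\cS$ that determines $W$. Take $Z_a\sim\N(a)$, $Z'\sim\N(s')$ and $G\sim\N(5P)$ independent of each other and of $\cS$. Put $Y_a=V+Z_a$ and
\begin{equation*}
\kappa=\Delta_{7P}(U+G|H,Y_a),\qquad \omega=\gamma+(m+\kappa)/\sqrt P.
\end{equation*}
There is a random vector $Z^\circ$ such that:
\begin{enumerate}
\item[(a)] $Z_b=\theta U+Z^\circ$ has law $\N(s-a)$ and is independent of $(H,Y_a)$;
\item[(b)] each of the following is $O(\omega)$:
\begin{equation*}
\|Z^\circ-Z'\|^2,\quad \|Z^\circ\|^2-s',\quad \ip{Z^\circ}{Z_a},\quad \ip{Z^\circ}{X_k}/\sqrt P,\quad \Delta_{s'}(Z^\circ|\cS,Z_a).
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=(H,Y_a)$, $Z''=\theta U+Z'$ and $U'=U-\frac{s}{s-a}Z''$. If $U$ had law $\N(2P)$, then $Z''$ would have law $\N(s-a)$ and be independent of $U'$.

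Take an independent $G_1\sim\N(10P)$. The pair $(U+G_1,Z'')$ is a Gaussian observation of $U$ with precision at most $1/(5P)$, so it can be simulated from $U+G$. Data processing and the chain rule give $\Delta_v(U'+G_1|M,Z'')\le\kappa$ for some $v\le12P$. By (F1), $\|\E[U'|M,Z'']\|^2\le24P\kappa$. Moreover,
\begin{equation*}
\nabla\log p(Z''|M)=-\frac{\E[Z'|M,Z'']}{s'}=-\frac{Z''}{s-a}+\frac{\theta}{s'}\E[U'|M,Z''].
\end{equation*}
So (F1) generates from $(M,Z'')$ a vector $Z_b\sim\N(s-a)$, independent of $M$, such that $\eta=Z''-Z_b$ satisfies $\|\eta\|^2=O(\kappa/P)$. Setting $Z^\circ=Z'-\eta$ gives (a).

We have $\|Z''\|^2=s-a+O(\gamma)$. Therefore
\begin{align*}
2\ip{Z''}{\eta}&=\|Z''\|^2-\|Z_b\|^2+\|\eta\|^2=O(\gamma+\kappa/P),\\
\ip{U'}{\eta}&=\ip{\E[U'|M,Z'']}{\eta}=O(\kappa).
\end{align*}
It follows that $\ip U\eta=O(\gamma+\kappa)$ and $\ip{Z'}{\eta}=O(\gamma+\kappa/P)$. The vectors $Y_a$ and $\hat V=\E[V|W,Y_a]$ are functions of $M$. They are orthogonal to $Z_b$, to $Z'$ and, by symmetry, to $U$. So they are orthogonal to $\eta$. Since $a\le1$, we have $\|V-\hat V\|^2\le m$, and hence
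\begin{equation*}
-\ip{Z_a}{\eta}=\ip V\eta=\ip{V-\hat V}{\eta}=O\big(\sqrt{m\kappa/P}\big).
\end{equation*}
This proves the first four claims in (b). For the last,
\begin{equation*}
I(Z_b;\cS,Z_a)=I(Z_b;\cS,Z_a|M)\le I(Z'';\cS,Z_a|M)\le\tfrac12\log(\|Z''\|^2/s'),
\end{equation*}
so that $h(Z^\circ|\cS,Z_a)=h(Z_b|\cS,Z_a)\ge\hg(s')-O(\gamma)$.
\end{proof}

Define the \emph{coupled output} $Y^*=Y_a+Z_b$. By (a), $(H,Y_a,Y^*)$ has the law it would have with independent noise of total variance $s$. Put
\begin{equation*}
Q=Y^*-(1+\theta)X_1=(1-\theta)X_2+Z_a+Z^\circ,\qquad q=P(1-\theta^2).
\end{equation*}
Part (b), with data processing for the sum $Z_a+Z^\circ$, gives
\begin{equation}\label{eq:Q}
\|Q\|^2=q(1+O(\omega)),\qquad h(Q|\cS)\ge\hg(s(1-\theta))-O(\omega).
\end{equation}

We now apply the cut-set bound to the coupled output and keep track of its slack. Let $S^*$ be a copy of $S_2$ that is conditionally independent of $S_2$ given $S_1$. Let $\bar Y$ be $Y$ plus independent $\N(1)$ noise.

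\begin{lemma}\label{lem:stable}
Under (\ref{eq:hyp}), for $1/4\le a\le1$, each of the following is $O(\gamma)$:
\begin{equation*}
m,\quad \varepsilon,\quad \tfrac1P\|\E[X_2|S_1]\|^2,\quad \Delta_{2P+2}(\bar Y)+I(S^*;W,\bar Y),\quad \Delta_{7P}(U+G|S^*,W,Y_a).
\end{equation*}
\end{lemma}

\begin{proof}
Use Lemma \ref{lem:couple} with $s=2$, $Z_a=Z$, $\cS=(S_1,S_2,S^*)$ and $H=(S^*,W)$. We show that each listed quantity is $O(\omega)$. The list includes $m$ and $\kappa$, so this gives $\omega\le\gamma+O(\omega/\sqrt P)$ and hence $\omega=O(\gamma)$.

\emph{Step 1: the slack is small.} Let $\bar S=(S_1,S^*)$ and
\begin{equation*}
\alpha=\Delta_q(Q|\bar S)+I(W;\bar S|Y^*),\qquad \beta=I(V;Y|W,\bar Y).
\end{equation*}
By (\ref{eq:Q}),
\begin{align*}
I(W;\bar Y)=I(W;Y^*)&=I(W;\bar S)+h(Q|\bar S)-h(Q|\cS)-I(W;\bar S|Y^*)\\
&\le I(W;S_1)+\tfrac12\log\tfrac{P+1}{2}-\alpha+O(\omega).
\end{align*}
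By (F3) and the error of the best linear estimate,
\begin{align*}
I(W;Y)-I(W;\bar Y)+\beta&=I(V;Y)-I(V;\bar Y)\\
&\le\frac12\int_{1/2}^1\frac{\|V\|^2\,dt}{1+t\|V\|^2}\le\frac12\log\frac{2P+1}{P+1}+O(\gamma).
\end{align*}
The last step uses concavity in $\|V\|^2=2P(1+\rho')$. Adding the two bounds and comparing with (\ref{eq:hyp}) gives $\alpha+\beta=O(\omega)$. Also $m\le4\beta$ by (F3).

\emph{Step 2: each input is nearly Gaussian after smoothing.} The vector $(1-\theta)X_2+Z+Z'$ differs from $Q$ by $Z'-Z^\circ$. By (F2), $\Delta_{P+g}(X_2+G_g|S_1)=O(\omega)$ for independent $G_g\sim\N(g)$ with $g\ge P/8$. Taking $g=P$ and using (F1), we get $\|\E[X_2|S_1]\|^2=O(P\omega)$. By symmetry and the definition of $S^*$,
\begin{equation}\label{eq:coarse}
\Delta_{P+g}(X_1+G_g|S^*)=O(\omega),\qquad g\ge P/8.
\end{equation}

\emph{Step 3: this persists given the output.} Let $\tilde X=(1+\theta)X_1+G_q$. We compare the law of $(\tilde X,Y^*)$ given $S^*$ with the reference law obtained when $X_1\sim\N(P)$ and $Q\sim\N(q)$ are independent. Under the reference law the sum and the difference of the pair are independent.

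The sum is $2(1+\theta)X_1+Q+G_q$. By (F1), $Q$ is within squared distance $2q\alpha$ of an $\N(q)$ vector independent of $\bar S$. So (F2) and (\ref{eq:coarse}) bound the divergence of the sum by $O(\omega)$. The conditional divergence of the difference is at most $\Delta_{2q}(Q-G_q|Q+G_q,\bar S)\le\alpha$. Hence the pair has divergence $O(\omega)$.

Put $G'=2G_q/(1+\theta)$, whose variance $g'$ is at most $4P$. Under the reference law, $J=\frac{2}{1+\theta}\tilde X-Y^*=2X_1-Y^*+G'$ is independent of $Y^*$. The chain rule gives
\begin{equation}\label{eq:J}
\Delta_{2P+2}(Y^*|S^*)+\Delta_{2P-2+g'}(J|S^*,Y^*)=O(\omega).
\end{equation}
Since $I(S^*;W|Y^*)\le\alpha$, this bounds the fourth listed quantity. The squared correlation of $S^*$ and $W$ is $\rho^2\varepsilon/4$, so $\varepsilon\le32I(S^*;W)=O(\omega)$.

\emph{Step 4: the last quantity.} Draw $\Theta$ afresh from the conditional law of $V$ given $(H,Y)$. Then $(H,\Theta,Y,Y^*)$ has the law of $(H,V,Y,\bar Y)$, and $\|V-\Theta\|^2\le2m$. Also
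\begin{equation*}
I(J;W,\Theta|S^*,Y^*)\le I(S_1;W|S^*,Y^*)+I(\Theta;Y|H,Y^*)\le\alpha+\beta.
\end{equation*}
So the second term of (\ref{eq:J}) remains $O(\omega)$ when we condition on $(H,\Theta,Y^*)$. The vector $Y^*-\Theta$ has law $\N(2)$ and is independent of $(H,\Theta)$. Adding it to $J$ gives
\begin{equation*}
\Delta_{2P+g'}(U+G'+V-\Theta\,|\,H,\Theta)=O(\omega).
\end{equation*}
By (F2), $\Delta_{7P}(U+G|H,\Theta)=O(\omega)$. For $Y_a$ formed with fresh noise, $I(V;Y_a|H,\Theta)\le\|V-\Theta\|^2/(2a)\le4m$. We may therefore add $Y_a$ to the conditioning and then drop $\Theta$.
\end{proof}

Since $\varepsilon>0$, Lemma \ref{lem:stable} already rules out codes with uncorrelated inputs. It remains to deal with $\rho'\ne0$.

\section{Local Linearity of the Receiver}\label{sec:linear}
By Lemma \ref{lem:stable}, $\varepsilon=O(1/P)$. We can therefore write
\begin{equation*}
S_1=T+T'+K_1+L_1,\qquad S_2=-T-T'+K_2+L_2,
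\end{equation*}
with independent $T\sim\N(1/\varepsilon-3/2)$, $T'\sim\N(1)$ and $K_k,L_k\sim\N(1/4)$. Let $\cS$ consist of these six vectors. Let $H$ consist of all but $T'$, let $F$ consist of all but $L_2$, and put $R_k=S_k-L_k$.

Both $H$ and $(S^*,W)$ determine $W$. They leave $S_1$ with conditional variances $1$ and at most $(1+\rho)/2$, respectively. So $H$ is a degraded version of $(S^*,W)$ as an observation of the sources. As $T$ is independent of $W$, we also have $I(T;\bar Y)\le I(S^*;\bar Y|W)$. Lemma \ref{lem:stable} now gives
\begin{equation}\label{eq:givenT}
\Delta_{7P}(U+G|H,Y_a)=O(\gamma),\qquad\Delta_{2P+2}(\bar Y|T)=O(\gamma).
\end{equation}

Split $Z=Z_1+Z_2$ into independent $\N(1/2)$ vectors and let $Y_k=X_k+Z_k$. Apply Lemma \ref{lem:couple} with $s=1$ and $Z_a=(1-\theta)Z_2$. From here on,
\begin{equation*}
\theta=\frac1{2P},\qquad s'=\frac{1-\theta^2}{2},\qquad Q=(1-\theta)Y_2+Z^\circ,\qquad\omega=O(\gamma).
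\end{equation*}
Define the errors of the unbiased estimates,
\begin{equation*}
E=\frac{\phi(Y)}{1-d}-W,\qquad E^*=\frac{\phi(Y^*)}{1-d}-W.
\end{equation*}
The pairs $(H,E)$ and $(H,E^*)$ have the same law. We have $\ip EW=0$ and $\|E\|^2=u$, where $u=d/(1-d)\asymp1/P$. The inner products of $E$ with $K_1,K_2,L_1,L_2$ are equal, by symmetry and because $K_k$ and $L_k$ enter only through their sum. They add up to $\ip EW$, so all four vanish. Our assumption on $d$ gives
\begin{equation}\label{eq:u}
P(1+\theta)\le(u+1)/u.
\end{equation}

The next lemma concerns the estimation of $L_2$ from $F$ and either $Y^*$ or $Y_2$. Put
\begin{gather*}
\tilde L=L_2-\E[L_2|F,Y^*],\qquad \ell^*=\frac{u}{4u+1},\qquad \ell=\frac{u}{4u+2},\qquad \Xi=\hg(\ell)-h(L_2|F,Y_2),\\
\xi=Y_2-Q,\qquad \lambda=\|\xi-\E[\xi|F,Y^*]\|^2,\qquad \lambda_0=\frac{1+\theta}{2}-\frac{(1+\theta)u}{4u+1}.
\end{gather*}

\begin{lemma}\label{lem:chain}
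We have $\Delta_{\ell^*}(\tilde L|T)=O(\gamma)$ and
\begin{gather}
\|E^*-4uL_2+(4u+1)\tilde L\|^2=O(\gamma/P),\qquad\|\E[E^*|F]\|^2=O(\gamma/P),\label{eq:orth}\\
\Xi\le\tfrac12\log(\lambda/\lambda_0)+O(\gamma).\label{eq:Xi}
\end{gather}
\end{lemma}

\begin{proof}
The vector $W'=W-L_2\sim\N(3/4)$ is a function of $F$. The output $Y^*$ determines $W'+(L_2+E^*)$, whose second term is orthogonal to $W'$ and has squared norm $u+1/4$. So $I(W';Y^*)\ge\frac12\log\frac{u+1}{u+1/4}$, while $I(W';S_1)=O(\varepsilon)$. With (\ref{eq:Q}), this gives
\begin{equation}\label{eq:QF}
h(Q|F)\le h(Q|S_1)-I(W';Y^*|S_1)\le\hg\Big(q\,\frac{u+1/4}{u+1}\Big)+O(\gamma).
\end{equation}
Now $I(L_2;Y^*|F)=h(Q|F)-h(Q|\cS)$. By (\ref{eq:Q}), (\ref{eq:u}) and (\ref{eq:QF}), we get $h(L_2|F,Y^*)\ge\hg(\ell^*)-O(\gamma)$.

The estimate $(L_2+E^*)/(4u+1)$ of $L_2$ is a function of $(F,Y^*)$ and has error exactly $\ell^*$. Hence $\ell^*(1-O(\gamma))\le\|\tilde L\|^2\le\ell^*$ and $\Delta_{\ell^*}(\tilde L|T)=O(\gamma)$. Pythagoras' theorem gives the first part of (\ref{eq:orth}), and conditioning on $F$ gives the second.

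Finally, $\Xi=h(Y_2|F)-\hg(1/(8\ell))$ and
\begin{equation*}
h(Y_2|F)=h(Q|F)+h(\xi|Q,F)-h(Q|Y_2,F).
\end{equation*}
Here $h(\xi|Q,F)\le\hg(\lambda)$ and $h(Q|Y_2,F)\ge h(Z^\circ|\cS,Z_a)\ge\hg(s')-O(\gamma)$. Using (\ref{eq:QF}) and $q/s'=2P$,
\begin{equation*}
\Xi\le\frac12\log\Big(2\lambda\,\frac{Pu}{u+1}\,\frac{4u+1}{2u+1}\Big)+O(\gamma).
\end{equation*}
Since $\lambda_0=\frac{1+\theta}{2}\,\frac{2u+1}{4u+1}$, (\ref{eq:u}) yields (\ref{eq:Xi}).
\end{proof}

We next compare the receiver with one that sees the parallel channels $Y_1$ and $Y_2$, as in \cite{SV2008}. Let $L=L_1+L_2$ and $\hat L_k=\E[L_k|R_k,Y_k]$. Given $(T,T',K_1,K_2)$, the pairs $(L_1,Y_1)$ and $(L_2,Y_2)$ are independent. So the conditional mean of $L$ given these four vectors and $(Y_1,Y_2)$ is $\hat L_1+\hat L_2$, and its error is at least $2\ell e^{-2\Xi}$. The competing estimate $(L+E)/(2u+1)$ has error $2\ell$. Hence $\Xi\ge0$ and
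\begin{equation}\label{eq:add}
\|E-E_1-E_2\|^2=O(\Xi/P),\qquad E_k=(2u+1)\hat L_k-L_k.
\end{equation}
The vector $E_k$ is a function of $(R_k,L_k,Z_k)$, and $\E[E_k|R_k]=0$.

Define
\begin{equation*}
\mu=\|\E[X_2|R_2]\|^2,\qquad\delta=\gamma+\Xi+\mu/P^2.
\end{equation*}
Since $\xi=\theta Y_2-Z^\circ$, Lemma \ref{lem:couple}(b) gives
\begin{equation}\label{eq:xinorm}
\|\xi\|^2=\tfrac{1+\theta}{2}+O(\gamma).
\end{equation}
As $\lambda\le\|\xi\|^2$ and $\mu\le P$, (\ref{eq:Xi}) shows that $\delta=O(1/P)$. We write $A\approx A'$ when $\|A-A'\|^2=O(\delta/P)$.

\begin{lemma}\label{lem:linear}
There are a scalar $c=O(P^{-1/2})$ and an orthogonal matrix $\bO$, depending only on $T$, such that
\begin{equation*}
E^*\approx c\,\bO w^*,\qquad w^*=Y^*-(1+\theta)V.
\end{equation*}
\end{lemma}

\begin{proof}
\emph{Step 1: the error is affine in the noise.} Fix $\cS$ and expand (\ref{eq:add}) in Hermite polynomials of $(Z_1,Z_2)$. The error $E$ depends on the noise only through $Z_1+Z_2$. By (F4), the projection of its component of degree $j\ge1$ onto sums of a function of $Z_1$ and a function of $Z_2$ retains a fraction $2^{1-j}$ of the squared norm. So the components of degree at least two have total squared norm $O(\delta/P)$. Degrees zero and one give
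\begin{equation*}
E\approx\bar E_1+\bar E_2+\bar\bB Z,\qquad\bB_1\approx\bar\bB\approx\bB_2.
\end{equation*}
Here $\bar E_k=\E[E_k|R_k,L_k]$, $\bar\bB=\E[EZ^T|\cS]$, and $\bB_k=2\E[E_kZ_k^T|R_k,L_k]$.

\emph{Step 2: the slope is nearly a function of $T$.} The matrices $\bB_1$ and $\bB_2$ are independent given $T+T'$, so $\bB_2\approx\E[\bB_2|T+T']$. It follows that $\bC=\E[\bB_2|R_2]$ satisfies $\bB_2\approx\bC\approx\E[\bC|T+T']$.

The squared correlation $x$ of $R_2$ with either $T+T'$ or $T$ satisfies $1-x\asymp\varepsilon$. In both cases $1-x^j\asymp\min(1,j\varepsilon)$. By (F4),
\begin{equation*}
\|\bC-\E[\bC|T]\|^2\asymp\|\bC-\E[\bC|T+T']\|^2.
\end{equation*}
Thus $\bar\bB\approx\bB$, where $\bB=\E[\bar\bB|T]$, and
\begin{equation}\label{eq:affine}
E\approx\bar E_1+\bar E_2+\bB Z.
\end{equation}

\emph{Step 3: the constant term.} Relation (\ref{eq:affine}) involves only $(\cS,Z)$. We may therefore realize $Z$ as $Z_a+Z_b'$, where $Z_b'$ is a copy of $Z_b$ independent of $(\cS,Z_a)$. Then $\Psi=\E[E|\cS,Z_a]$ is a function of $(W,Y_a)$, and
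\begin{equation*}
\Psi\approx\bar E_1+\bar E_2+\bB Z_a,\qquad E\approx\Psi+\bB Z_b'.
\end{equation*}
The second relation involves only $(H,Y_a,Z_b')$. By Lemma \ref{lem:couple}(a), it also holds with $(E^*,Z_b)$ in place of $(E,Z_b')$. Hence $E^*\approx\bar E_1+\bar E_2+\bB(Z_a+Z_b)$.

Condition on $F$. Since $\E[\bar E_2|F]=0$, (\ref{eq:orth}) gives $\bar E_1\approx-\bB\nu_1$, where
\begin{equation*}
\nu_1=\E[Z_b|F]=\theta X_1-\theta\E[X_2|R_2]+\E[Z^\circ-Z'|F].
\end{equation*}
So $\|\nu_1-\theta X_1\|^2=O(\delta)$. By symmetry, $\bar E_2\approx-\bB\nu_2$ for some $\nu_2$ with $\|\nu_2-\theta X_2\|^2=O(\delta)$. Put $w'=Z-\nu_1-\nu_2$ and $w=Z-\theta V$. Then
\begin{equation}\label{eq:Bw}
E\approx\bB w',\qquad\|w'-w\|^2=O(\delta).
\end{equation}

\emph{Step 4: the slope is nearly a multiple of an orthogonal matrix.} For a random vector $A$, put
\begin{equation*}
\bK_A=\E[AA^T|T],\qquad\an(A)=\min_{t\ge0}\|\bK_A^{1/2}-t\bI\|.
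\end{equation*}
Call $A$ white if $\bK_A=\bI$. After enlarging the probability space, we can write $A=\bK_A^{1/2}\bar A$ with $\bar A$ white. Every white $A'$ satisfies $\ip A{A'}\le\ip{\bK_A^{1/2}}{\bI}$. So $\an(A)$ is the distance from $A$ to the multiples of white vectors. In particular it is $1$-Lipschitz, and $\an(A)^2\le2v\Delta_v(A|T)$ by (F1). Also, if $\bK_{A'}=x\bK_A+y\bI$ with $x,y\ge0$, then $\an(A')^2\le x\an(A)^2$, because $t\mapsto\sqrt{xt^2+y}$ is $\sqrt x$-Lipschitz.

We have
\begin{equation*}
\bK_{4uL_2-(4u+1)\tilde L}=(1-16u^2)\bK_{\tilde L}+4u^2\bI,\qquad\bK_w=\theta^2\bK_{\bar Y}+(1-2\theta^2)\bI.
\end{equation*}
So Lemma \ref{lem:chain} and (\ref{eq:givenT}) show that $\an(E)^2=\an(E^*)^2$ and $\an(w)^2$ are $O(\gamma/P)$.

Write $w'=\bK_{w'}^{1/2}\bar w$ with $\bar w$ white. By (\ref{eq:Bw}), $\|w-c_1\bar w\|^2=O(\delta)$ for some $c_1\ge0$. Since $\|w\|^2=1+O(1/P)$, we have $c_1\asymp1$. Let $\bB'=\bB\bK_{w'}^{1/2}$, with polar decomposition $\bB'=(\bB'\bB'^T)^{1/2}\bO$. Then $E\approx\bB'\bar w$, so $\an(\bB'\bar w)^2=O(\delta/P)$. This says that $\bB'\bar w\approx c_2\bO\bar w$ for some $c_2\ge0$, and $c_2=O(P^{-1/2})$ because $\|E\|^2=u$. With $c=c_2/c_1$, we obtain
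\begin{equation*}
E\approx c\,\bO w=c\,\bO(Y-(1+\theta)V).
\end{equation*}
Realize $Z$ as in Step 3. As $m=O(\gamma)$, we may replace $V$ here by $\E[V|W,Y_a]$. The relation then involves only $(H,Y_a,Y)$, so it holds for the coupled output. Restoring $V$ completes the proof.
\end{proof}

\section{The Cost of Correlating the Inputs}\label{sec:cost}
We now bound $\lambda$ by estimating $\xi$ in two stages. The first stage uses the receiver's own estimate and reaches the value $\lambda_0$. The second uses the part of $X_2$ that is predictable from $R_2$, which is present whenever the inputs are correlated.

\begin{lemma}\label{lem:mu}
We have $\mu=O(P^2\gamma)$.
\end{lemma}

\begin{proof}
Put $z=\frac12((1+\theta)Z_2-Z^\circ)$. The definitions give
\begin{equation*}
w^*=Z_a+Z^\circ-2\theta X_2,\qquad\xi=z-\tfrac12w^*=\theta X_1+\theta Z_2-Z_b.
\end{equation*}
If $Z^\circ$ were equal to $Z'$, then $z$ would be independent of $(\cS,Z_a+Z^\circ)$, because $s'=(1-\theta^2)/2$. Lemma \ref{lem:couple}(b), the chain rule and (F1) therefore give
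\begin{equation}\label{eq:z}
\|\E[z|\cS,Y^*]\|^2=O(\gamma),\qquad\ip z{w^*}=O(\gamma),\qquad\|w^*\|^2=1+\theta+O(\gamma).
\end{equation}

Let $\psi=\bO^T(L_2+E^*)$. It is a function of $(F,Y^*)$, and $\|\psi\|^2=u+1/4$. The vector $\bO^TL_2$ is orthogonal to $X_1$ and $Z_2$, since $L_2$ is independent of $(S_1,T,Z_2)$. It is a function of $H$, so it is also orthogonal to $Z_b$. Thus
\begin{equation*}
\ip\xi\psi=\ip z{\bO^TE^*}-\tfrac12\ip{w^*}{\bO^TE^*}.
\end{equation*}
The vector $\bO^TE^*-cw^*$ is a function of $(\cS,Y^*)$. By Lemma \ref{lem:linear} and (\ref{eq:z}),
\begin{equation*}
\ip z{\bO^TE^*}=c\ip z{w^*}+\ip{\E[z|\cS,Y^*]}{\bO^TE^*-cw^*}=O(\delta/\sqrt P).
\end{equation*}
Moreover, $\bO^TE^*$ has squared norm $u$ and lies within squared distance $O(\delta/P)$ of the line spanned by $w^*$. So $\ip{w^*}{\bO^TE^*}^2=(1+\theta)u+O(\delta/P)$. Hence
\begin{equation*}
\frac{\ip\xi\psi^2}{\|\psi\|^2}=\frac{(1+\theta)u}{4u+1}+O(\delta/P).
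\end{equation*}
Let $\xi'=\xi-t\psi$ with $t=\ip\xi\psi/\|\psi\|^2=O(1)$. By (\ref{eq:xinorm}), $\|\xi'\|^2=\lambda_0+O(\gamma+\delta/P)$.

For the second stage, $\xi=\theta Y_2-Z^\circ$ gives
\begin{equation*}
\E[\xi'|F]=\theta\E[X_2|R_2]-\E[Z^\circ-Z'|F]-t\,\bO^T\E[E^*|F].
\end{equation*}
The last two terms have squared norm $O(\gamma)$, by Lemma \ref{lem:couple}(b) and (\ref{eq:orth}). Therefore
\begin{equation*}
\lambda\le\|\xi'\|^2-\|\E[\xi'|F]\|^2\le\lambda_0-\frac{\mu}{8P^2}+O(\gamma+\delta/P).
\end{equation*}
Since $1/4\le\lambda_0\le1$, (\ref{eq:Xi}) yields $\Xi+\mu/(16P^2)=O(\gamma+\delta/P)$. Thus $\delta=O(\gamma+\delta/P)$, and so $\delta=O(\gamma)$ for large $P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $x_j$ be the squared norm of the Hermite component of degree $j$ of $X_k$, as a function of $S_k$. By symmetry it does not depend on $k$. The squared correlation of $R_2$ and $S_2$ is $1-\varepsilon/4=(1+\rho)/2\ge\sqrt\rho$. So (F4), with Lemmas \ref{lem:mu} and \ref{lem:stable}, gives
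\begin{equation*}
\sum_j\rho^{j/2}x_j\le\mu=O(P^2\gamma),\qquad\sum_j\rho^{2j}x_j=\|\E[X_2|S_1]\|^2=O(P\gamma).
\end{equation*}
By (F4), the Cauchy--Schwarz inequality in each degree, and H\"older's inequality,
\begin{equation*}
P^2\gamma=|\ip{X_1}{X_2}|\le\sum_j\rho^jx_j\le\Big(\sum_j\rho^{j/2}x_j\Big)^{2/3}\Big(\sum_j\rho^{2j}x_j\Big)^{1/3}=O(P^{5/3}\gamma).
\end{equation*}
For $P$ above an absolute constant this forces $\gamma=0$. That contradicts $0<\varepsilon=O(\gamma)$.
\end{proof}

\section{Lattice Coding With Independent and Common Dithers}\label{sec:lattice}
We return to the units and signs of Section \ref{sec:model}. The independent dither scheme of \cite[Sec.~V]{SV2008} approaches the distortion (\ref{eq:lat}) as $n\to\infty$. See \cite{Kochman2009} for the treatment of decoding errors in schemes of this kind. With Theorem \ref{thm:main}, this gives the following.

\begin{corollary}
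For $\SNR\ge P_0$ and $1/2\le\rho<1$,
\begin{equation*}
\frac{1+\rho}{2}\le\frac{D^*}{D_{lattice}}\le1.
\end{equation*}
In particular, at each such SNR, $D^*/(2\sigma^2(1-\rho))\to1/(\SNR+1/2)$ as $\rho\to1$.
\end{corollary}

Call a code \emph{shift invariant} if its powers and distortion do not change when the same independent $\N(v)$ vector is added to both sources, for any $v$. The independent dither scheme is shift invariant.

So is every common dither scheme whose receiver does not use the dither. To see this, let $\Lambda$ be any full rank lattice, let $\Omega$ be uniform on a fundamental cell, and let $X_k$ be any function of $(bS_k-\Omega)\bmod\Lambda$, where $b$ is a scalar. The argument for $k=1$ is uniform and independent of the sources. The argument for $k=2$ differs from it by $b(S_1-S_2)$ modulo $\Lambda$. Hence the law of $(S_1-S_2,X_1,X_2)$ depends on the source law only through $\sigma^2(1-\rho)$. The scheme of \cite[Sec.~VI]{SV2008} is of this form, since the dither cancels at its receiver.

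\begin{corollary}
For $\SNR\ge P_0$ and every $0<\rho<1$, the infimum of the distortion over shift invariant codes is exactly $D_{lattice}$.
\end{corollary}

\begin{proof}
Adding a common $\N(v)$ vector preserves $\sigma^2(1-\rho)$, and hence $D_{lattice}$. It sends $\rho$ to one as $v\to\infty$. Theorem \ref{thm:main} then gives the lower bound, and the independent dither scheme gives the upper bound.
\end{proof}

Some condition on the SNR is needed in all three statements. At $\SNR=x$, the lattice scheme removes a fraction $(x-\frac12)/(x+\frac12)$ of the variance of the difference. The ratio of this fraction to $x$ is uniquely maximized at $x^*=(1+\sqrt2)/2$. For $1/2<\SNR<x^*$, time sharing between silence and the lattice scheme at $x^*$ therefore beats $D_{lattice}$ by a factor that does not depend on $\rho$.

\section{Conclusion}\label{sec:conc}
Above a fixed SNR, lattice coding with independent dithers is optimal for the difference of two Gaussian sources in the limit of strong correlation. At the same SNRs it is optimal among shift invariant codes for every positive correlation, so the common dither scheme cannot reduce the self noise term. We have not evaluated the threshold $P_0$, which must be at least $(1+\sqrt2)/2$. Finding its least value, and closing the remaining factor $2/(1+\rho)$ for general codes at fixed $\rho$, are left open.

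\end{document}
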